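\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cA}{\mathcal A}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathsf H}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\dd}{\,\mathrm d}

\title{\textbf{Projected Langevin Actors: Sharp Boundary Bias and Projection Complexity}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Langevin actor keeps its actions feasible by projection. We determine the
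bias this causes and the number of projections needed. On every convex body
$\cA\subset\bR^d$, the stationary law of the projected Gaussian walk with step
$h$ is at squared Hellinger distance of order
$\min\{1,\sqrt h\,|\partial\cA|/|\cA|\}$ from the uniform law, with absolute
constants in both directions. For bodies lying between concentric balls of
radii $r$ and $R\ge8r\sqrt d$, the worst-case number of steps to reach
Hellinger distance $\varepsilon$ is of order
$d^2(R/r)^2\varepsilon^{-4}\log(1/\varepsilon)$. The upper bounds extend to
Lipschitz convex potentials. They reduce the dimension exponents $7$ and $12$
in the total-variation bounds of Bubeck, Eldan, and Lehec to $2$, which is
optimal for this algorithm. The same exponent holds for multimodal targets
under a log-Sobolev inequality, from any starting point. When the drift is
frozen over macrosteps, the number of critic gradients is only linear in $d$,
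the other parameters being fixed. These bounds yield return guarantees on
general convex action sets.

\vspace{0.5cm}\noindent\textbf{Keywords:}
actor--critic learning, convex bodies, log-Sobolev inequality, projected
Langevin sampling
\end{abstract}

\section{Introduction}

A Gibbs policy selects actions with density proportional to
$\exp\{Q(s,a)/\tau\}$, where $Q$ is a critic and $\tau$ is a temperature.
Langevin dynamics can draw from such a policy using only the gradient of the
critic. \citet{huang2026} analyze an actor--critic method of this kind on a
cube. Their actor freezes the gradient over a macrostep and enforces the
constraint by many small projected steps. Projection places mass on the
boundary, so the output has infinite relative entropy with respect to its
target, and their sampling bounds are stated in Wasserstein distance. Their
constants absorb the action dimension, and they do not claim an improved
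projection complexity.

Two questions follow. Is the boundary mass the only damage done by projection,
or does the error spread through the action set? And how many projections does
one action require in high dimension? Both are already difficult for a constant
critic. \citet{bubeck2018} proved that projected Langevin Monte Carlo reaches
total-variation accuracy $\varepsilon$ in
$\widetilde O(d^7R^6\varepsilon^{-8})$ steps for the uniform law on a convex
body between balls of radii $1$ and $R$. For smooth convex potentials, their
dimension exponent is $12$. Their experiments suggested performance comparable
to hit-and-run, which needs $\widetilde O(d^2R^2)$ steps from a warm start
\citep{lovasz2006}. Later analyses concern Wasserstein error
\citep{lamperski2021,zheng2022,lehec2023} or convergence to the chain's own
biased stationary law \citep{altschuler2023}. To our knowledge, the correct
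dimension dependence in total variation has remained open.

We answer both questions by studying the point just before it is projected.
Its law has a density, which we compare with the target extended outside the
body by a Gaussian tail. The comparison uses the Wasserstein method of
\citet{durmus2019}. The new observation is that projection decreases the
squared distance to every feasible point by at least the squared length of
the projection step. This decrease pays exactly for the energy of the
Gaussian tail. The whole effect of the boundary is then a ratio of
normalizing constants, which does not accumulate over time and is controlled
by surface area. Appendix~\ref{app:related} discusses earlier work in more
detail.

\subsection{Contributions}

\begin{enumerate}[leftmargin=2.4em,label=\textbf{(\roman*)}]
\item \textbf{The stationary bias on every convex body.}
For log-concave targets, the squared Hellinger bias is comparable to
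$\sqrt h$ times the integral of the target density over the boundary, capped
at one, up to an additive drift error of order $h$
(Theorem~\ref{thm:bias}). The constants do not depend on the dimension, the
diameter, the mixing time, or the smoothness of the boundary.

\item \textbf{Matching bounds on the number of projections.}
For uniform targets, the worst-case complexity of the algorithm is
\[
N\asymp\frac{d^2R^2}{r^2\varepsilon^4}\log\frac1\varepsilon
\]
in Hellinger distance (Theorem~\ref{thm:complexity}). The factor $d^2R^2/r^2$
is also necessary in total variation. For an $L$-Lipschitz convex potential,
the upper bound holds with $d+LR$ in place of $d$.

\item \textbf{Multimodal critics and frozen drifts.}
Under a log-Sobolev inequality, the explicit dimension dependence remains
quadratic without convexity of the potential (Theorem~\ref{thm:lsi}).
Freezing the drift makes the gradient count linear in $d$
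(Theorem~\ref{thm:frozen}). Corollary~\ref{cor:return} transfers the sampling
bounds to returns.
\end{enumerate}
All finite-time guarantees concern the last iterate.

\subsection{Paper Organization}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:method} defines
the samplers. Section~\ref{sec:theory} states the results. Related work,
proofs, and the published results used in the proofs are in the appendices.

\section{Preliminaries}
\label{sec:prelim}

The symbols $\lesssim$ and $\asymp$ hide only absolute constants. The letters
$c$ and $C$ denote positive absolute constants that may change between lines.
We write $|\cdot|$ for the Euclidean norm and $W_2$ for the quadratic
Wasserstein distance. Inside a distance or an entropy, a random variable
stands for its law.

\subsection{Action sets and Gibbs targets}

The action set $\cA\subset\bR^d$ is compact and convex, with
\[
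B(0,r)\subseteq\cA\subseteq B(0,R),\qquad r>0.
\]
Let $\Pi$ be the Euclidean projection onto $\cA$, and put $D(y)=|y-\Pi y|$.
Surface measure on $\partial\cA$ is denoted by $\sigma$, and the outward unit
normal, defined $\sigma$-almost everywhere, by $\mathbf n$.

\begin{definition}[Gibbs target and boundary weight]
For a continuous potential $f:\cA\to\bR$, define
\[
\pi_f(\mathrm dx)=\frac{e^{-f(x)}}Z\mathbf 1_{\cA}(x)\dd x,\qquad
Z=\int_{\cA}e^{-f},\qquad
S_f=\frac1Z\int_{\partial\cA}e^{-f}\dd\sigma .
\]
\end{definition}

For $f=0$, the weight $S_f$ is the ratio of surface area to volume. At a state
$s$, the Gibbs policy of a fitted critic $\widehat Q$ is $\pi_f$ with
$f=-\widehat Q(s,\cdot)/\tau$.

\subsection{Entropies and divergences}

For a law with Lebesgue density $p$, let $\Ent=\int p\log p$. Relative entropy
and total variation are denoted by $\KL$ and $\TV$. The Hellinger distance is
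defined by $\Hel^2(\mu,\nu)=1-\int\sqrt{\mathrm d\mu\,\mathrm d\nu}$. It is a
metric bounded by one, and applying a Markov kernel to both arguments does not
increase it. For every event $E$,
\begin{equation}
\label{eq:hellinger}
\Hel^2\le\tfrac12\KL,\qquad \TV\le\sqrt2\,\Hel,\qquad
\bigl|\sqrt{\mu(E)}-\sqrt{\nu(E)}\bigr|\le\sqrt2\,\Hel(\mu,\nu).
\end{equation}

\begin{definition}[Log-Sobolev inequality]
The target satisfies $\mathrm{LSI}(\alpha)$, where $\alpha>0$, if
$I(\nu\|\pi_f)\ge2\alpha\KL(\nu\|\pi_f)$ for all laws $\nu$ on $\cA$. Here
$I(\nu\|\pi_f)=4\int|\nabla\sqrt{\mathrm d\nu/\mathrm d\pi_f}|^2\dd\pi_f$,
with the weak gradient taken in the interior of $\cA$, and $I=\infty$ when
this is undefined.
\end{definition}

\section{Methodology}
\label{sec:method}

\subsection{The projected chain}

Fix $h>0$ and a starting point $X_0\in\cA$, which may be random. The projected
Langevin chain is
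\begin{equation}
\label{eq:chain}
Y_{k+1}=X_k-hG_k+\sqrt{2h}\,\xi_{k+1},\qquad X_{k+1}=\Pi Y_{k+1}.
\end{equation}
The vector $G_k$ is a gradient of $f$ at $X_k$, or an estimate of one. Given
the past, it is drawn from a fixed kernel evaluated at $X_k$. The vector
$\xi_{k+1}$ is standard Gaussian and independent of everything drawn before it.

Write $\mu_k$ for the law of $X_k$. For bounded $G_k$, the transition kernel
dominates a fixed positive multiple of Lebesgue measure on $\cA$. By Doeblin's
theorem, the chain then has a unique stationary law $\mu_\infty$.

\subsection{The frozen-drift actor}

For an integer $q\ge1$, let $[k]=q\lfloor k/q\rfloor$. The frozen-drift chain
starts at $\widetilde X_0=X_0$ and is given by
\begin{equation}
\label{eq:frozen}
\widetilde X_{k+1}
=\Pi\bigl(\widetilde X_k-h\nabla f(\widetilde X_{[k]})
+\sqrt{2h}\,\xi_{k+1}\bigr).
\end{equation}
Running it for $M$ macrosteps costs $M$ gradients and $N=Mq$ projections. On a
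cube, with $f=-\widehat Q(s,\cdot)/\tau$, this is the actor of
\citet{huang2026} with microstep $h/\tau$ and macrostep $qh/\tau$.

\subsection{The extended target}

The analysis uses the following law on $\bR^d$:
\[
\overline\pi_h(\mathrm dy)
=\frac1{Z_h}\exp\Bigl\{-f(\Pi y)-\frac{D(y)^2}{2h}\Bigr\}\dd y .
\]
Conditioned on $\cA$, it equals $\pi_f$. The two quantities to be controlled
are
\begin{equation}
\label{eq:a-zeta}
a_k=\KL(Y_k\|\overline\pi_h)\quad(k\ge1),\qquad \zeta=\log(Z_h/Z)\ge0.
\end{equation}

\section{Theory}
\label{sec:theory}

We first treat log-concave targets, then targets satisfying a log-Sobolev
inequality, and finally the actor within policy iteration. One condition is in
force throughout.

\begin{assumption}
\label{ass:potential}
There are $L,\lambda\ge0$ such that $|G_k|\le L$ and the mean
$g(x)=\bE(G_k\mid X_k=x)$ satisfies
\[
f(z)\ge f(x)+\langle g(x),z-x\rangle-\tfrac\lambda2|z-x|^2,
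\qquad x,z\in\cA .
\]
\end{assumption}

Subdividing a segment shows that $f$ is then $L$-Lipschitz. The case
$\lambda=0$ covers all Lipschitz convex potentials, with no differentiability
required. If $\nabla f$ is $\beta$-Lipschitz, one may take $\lambda=\beta$,
whatever the number of modes.

\subsection{Boundary bias for log-concave targets}

\begin{theorem}[Sharp stationary bias]
\label{thm:bias}
Suppose Assumption~\ref{ass:potential} holds with $\lambda=0$. For every $h>0$,
\begin{equation}
\label{eq:bias}
\Hel^2(\mu_\infty,\pi_f)+L^2h\;\asymp\;\min\{1,S_f\sqrt h\}+L^2h .
\end{equation}
Moreover, for every initial law and every $N\ge1$,
\begin{equation}
\label{eq:finite}
\Hel^2(\mu_N,\pi_f)\lesssim\frac{W_2^2(\mu_0,\pi_f)}{Nh}+S_f\sqrt h+L^2h .
\end{equation}
\end{theorem}

\begin{remark}
For the uniform target, $L=0$. The bias is then small if and only if $h$ is
small compared with $(|\cA|/|\partial\cA|)^2$, for each individual body. For
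convex $f$, the divergence theorem applied to $xe^{-f(x)}$, together with
$\langle x,\mathbf n\rangle\ge r$, gives
$S_f\le\{d+f(0)-\min f\}/r$.

The bound \eqref{eq:finite} also gives a warm-start guarantee. A Poincar\'e
inequality with constant $C_P$ implies
$W_2^2(\mu_0,\pi_f)\le2C_P\chi^2(\mu_0\|\pi_f)$ \citep{liu2020}. For the
uniform law on an isotropic body, one may take $r=1$ \citep{kannan1995} and
$C_P\lesssim\log(d+1)$ \citep{klartag2023}. At fixed accuracy and bounded
initial $\chi^2$ divergence, $O(d^2\log(d+1))$ projections therefore suffice.
\end{remark}

\subsection{Multimodal targets and projection complexity}

Under a log-Sobolev inequality, the influence of the starting point decays
exponentially. Define
\[
\Lambda=\lambda+\alpha,\qquad A=d+LR+\frac{\Lambda R}{\sqrt\alpha}.
\]

\begin{theorem}
\label{thm:lsi}
Suppose Assumption~\ref{ass:potential} and $\mathrm{LSI}(\alpha)$ hold. For
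every initial law on $\cA$, every $h>0$, and every $N$ with $Nh\ge1/\alpha$,
\begin{equation}
\label{eq:lsi-bound}
\Hel^2(\mu_N,\pi_f)\lesssim
\Lambda R^2e^{-\alpha Nh/32}+\frac\Lambda\alpha\,\frac{A\sqrt h}r .
\end{equation}
In particular, for $0<\varepsilon\le1/10$, set
\begin{equation}
\label{eq:calibration}
h=c\Bigl(\frac{\alpha r\varepsilon^2}{\Lambda A}\Bigr)^2,\qquad
T=\frac C\alpha\log\Bigl(e+\frac{\Lambda R^2}{\varepsilon^2}\Bigr),
\end{equation}
with suitable absolute constants $c$ and $C$. Then
$\Hel(\mu_N,\pi_f)\le\varepsilon/2$ for all $N\ge T/h$.
\end{theorem}

\begin{theorem}[Projection complexity]
\label{thm:complexity}
Let $0<\varepsilon\le1/10$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Suppose Assumption~\ref{ass:potential} holds with $\lambda=0$, and take
$h=cr^2\varepsilon^4/(d+LR)^2$. From every starting point, the Hellinger and
total-variation distances between $\mu_N$ and $\pi_f$ are at most
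$\varepsilon$ whenever
\[
N\ge C\,\frac{(d+LR)^2R^2}{r^2\varepsilon^4}\log\frac1\varepsilon .
\]
\item Let $d\ge2$ and $R\ge8r\sqrt d$. There are a body and a starting point
such that, for $f=0$, $G_k=0$, and every step size $h>0$,
\begin{align*}
\Hel(\mu_N,\pi_f)\le\varepsilon
&\quad\Longrightarrow\quad
N\ge c\,\frac{d^2R^2}{r^2\varepsilon^4}\log\frac1\varepsilon,\\
\TV(\mu_N,\pi_f)\le\varepsilon
&\quad\Longrightarrow\quad
N\ge c\,\frac{d^2R^2}{r^2\varepsilon^2}\log\frac1\varepsilon .
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}
For uniform targets, the two parts match up to absolute constants in Hellinger
distance. In total variation they match in $d$, $R$, and $r$, and they leave
the exponent of $1/\varepsilon$ between $2$ and $4$. The lower bounds concern
the chain \eqref{eq:chain}, not all algorithms that use a projection oracle.

Better log-Sobolev constants give smaller counts. The uniform law on an
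isotropic body satisfies $\mathrm{LSI}(c/R)$ \citep{lee2024}. If
$R\lesssim\sqrt d$, Theorem~\ref{thm:lsi} gives fixed accuracy after
$O(d^{5/2}\log(d+1))$ projections from any point of the body, including a
vertex, without annealing.
\end{remark}

\subsection{Gradient complexity and actor--critic returns}

The small step in \eqref{eq:calibration} is needed to resolve the boundary.
The gradient can be refreshed on a coarser grid.

\begin{theorem}[Frozen drift]
\label{thm:frozen}
Under the conditions of Theorem~\ref{thm:lsi}, suppose that
$G_k=\nabla f(X_k)$ and that $\nabla f$ is $\beta$-Lipschitz. Take $h$ and $T$
from \eqref{eq:calibration}. There are integers $q$ and $M$ such that, with
$N=Mq$, the chain \eqref{eq:frozen} satisfies
$\Hel(\widetilde X_N,\pi_f)\le\varepsilon$ from every starting point, and
\begin{equation}
\label{eq:counts}
M\lesssim1+\frac{\beta^2T^2d}{\varepsilon^2}+\frac{\beta LT^{3/2}}\varepsilon,
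\qquad
N\lesssim\frac{T\Lambda^2A^2}{\alpha^2r^2\varepsilon^4}.
\end{equation}
\end{theorem}

Consider a Borel Markov decision process with action set $\cA$, discount
$\gamma\in[0,1)$, and rewards bounded in absolute value by $(1-\gamma)B_Q$.
Write $J(\pi)$, $V^\pi$, and $Q^\pi$ for the return and value functions of a
stationary policy $\pi$. Starting from $\widehat\pi_0$, let
$\widehat\pi_{k+1}(\cdot\mid s)$ be the output law of \eqref{eq:frozen} for
$f_{k,s}=-\widehat Q_{k+1}(s,\cdot)/\tau$, where the critics
$\widehat Q_{k+1}$ are given. For a reference probability measure $\varrho$ on
states, the greedy error of the exact Gibbs policy is
\[
\Delta_k=\int\Bigl\{\sup_aQ^{\widehat\pi_k}(s,a)
-\int Q^{\widehat\pi_k}(s,a)\,\pi_{f_{k,s}}(\mathrm da)\Bigr\}
\varrho(\mathrm ds).
\]

\begin{corollary}[Return bound]
\label{cor:return}
Suppose the initial-state law and all transition laws have densities at most
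$\overline p$ with respect to $\varrho$. Suppose all potentials $f_{k,s}$
satisfy the conditions of Theorem~\ref{thm:frozen} with common constants. With
the cost \eqref{eq:counts} per action, every stationary policy $\pi^\star$
satisfies
\[
J(\pi^\star)-J(\widehat\pi_K)\le2B_Q\gamma^K
+\frac{\overline p}{1-\gamma}\sum_{k=0}^{K-1}\gamma^{K-1-k}\Delta_k
+\frac{3B_Q\,\varepsilon}{(1-\gamma)^2}.
\]
\end{corollary}

\begin{remark}
The terms $\Delta_k$ contain the temperature bias and the statistical error,
which \citet{huang2026} bound for their neural critic on the cube. The last
term requires no continuity of the true value functions. For concave critics,
Lemma~\ref{lem:known-lsi} gives $\alpha=c/R^2$ at every temperature. For
multimodal critics bounded by $B_F$, it gives $\alpha=cR^{-2}e^{-2B_F/\tau}$.
Our results do not remove this exponential dependence on $1/\tau$.
\end{remark}

\section{Conclusion}

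For a uniform target, the squared Hellinger bias of projected Langevin
sampling has the same order as the probability that one step from equilibrium
leaves the body. This fixes the admissible step size for every convex body,
and it makes the worst-case number of projections quadratic in the dimension.
The same analysis covers nonsmooth convex potentials, multimodal potentials,
bounded stochastic gradients, and frozen drifts. Two questions remain open
here: the accuracy exponent in total variation at the optimal dimension
dependence, and the best dependence on $\lambda/\alpha$.

\section*{Appendix}

Appendix~\ref{app:related} reviews related work.
Appendix~\ref{app:entropy} proves the entropy inequality behind the upper
bounds. Appendices~\ref{app:bias}--\ref{app:actor} prove the results of
Section~\ref{sec:theory} in order. Appendix~\ref{app:aux} states the external
results used.

\appendix

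\section{Related work}
\label{app:related}

\paragraph{Projected Langevin sampling.}
\citet{bubeck2018} couple the chain with a reflected diffusion and convert the
resulting Wasserstein bound into a total-variation bound. \citet{lehec2023}
sharpens the coupling and allows nonsmooth convex potentials, with guarantees
in $W_2$. \citet{lamperski2021} treats nonconvex potentials in $W_1$, and
\citet{zheng2022} improve the step-size exponent on polyhedra. The recent
bounds of \citet{tu2026} and \citet{huang2026} for projected schemes are also
in Wasserstein distance. \citet{altschuler2023} show that, for smooth convex
potentials, the worst-case mixing time of the chain to $\mu_\infty$ is of order
$R^2/h$. Theorem~\ref{thm:bias} supplies the distance from $\mu_\infty$ to the
target. Table~\ref{tab:comparison} lists the closest bounds. Its Wasserstein
row uses a different metric and is included for orientation.

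\begin{table}[ht]
\centering\small
\caption{Numbers of projections for $r=1$, omitting logarithms. Hellinger
bounds imply total-variation bounds.}
\label{tab:comparison}
\begin{tabular}{llll}
\toprule
Work & Target & Metric & Projections\\
\midrule
\citet{bubeck2018} & uniform & $\TV$ & $d^7R^6\varepsilon^{-8}$\\
\citet{bubeck2018} & convex, smooth & $\TV$ &
 $\max\{d,LR,\beta R\}^{12}R^6\varepsilon^{-12}$\\
\citet{lehec2023} & uniform, LSI & $\sqrt\alpha\,W_2$ &
 $d^3\alpha^{-1}\varepsilon^{-4}$\\
Theorem~\ref{thm:complexity} & uniform & $\Hel$ &
 $d^2R^2\varepsilon^{-4}$ (sharp)\\
Theorem~\ref{thm:complexity} & convex, Lipschitz & $\Hel$ &
 $(d+LR)^2R^2\varepsilon^{-4}$\\
Theorem~\ref{thm:lsi} & multimodal, LSI & $\Hel$ &
 $A^2\Lambda^2\alpha^{-3}\varepsilon^{-4}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Variational analysis and smoothing.}
Splitting a Langevin step into a drift step and a heat-flow step, and
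telescoping squared Wasserstein distances, is the method of
\citet{durmus2019}. It underlies Lemma~\ref{lem:key}. \citet{salim2020} extend
it to proximal steps under a Sobolev condition on the target density, which
excludes a jump at the boundary. Quadratic distance penalties are used by
\citet{brosse2017}, whose Moreau--Yosida sampler has a total-variation
complexity of order $d^5$; see \citet{xin2026} for recent accuracy bounds for
that sampler. Here the penalty appears only in the proof. For $f=0$, the
normalizer $Z_h$ is a rescaled Wills functional \citep{hadwiger1975}. The
change-of-measure argument for a frozen drift follows \citet{dalalyan2017}.

\paragraph{Other samplers for convex bodies.}
Hit-and-run \citep{lovasz2006} and In-and-Out \citep{kook2024} have quadratic
dimension dependence from a warm start. They need only a membership oracle,
and their dependence on the accuracy is polylogarithmic. From a cold start in
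near-isotropic position, \citet{kook2025} use annealing to obtain
$\widetilde O(d^{2.75})$ membership queries. A projection is a stronger oracle,
so these counts are not directly comparable with ours.

\section{Proof of the Entropy Inequality}
\label{app:entropy}

Each $Y_k$ is a bounded random vector plus an independent Gaussian, so
$\Ent(Y_k)$ and $a_k$ are finite.

\begin{lemma}
\label{lem:key}
Let $k\ge0$ and $n\ge1$, with $\lambda nh\le1/4$. For every law $\nu$ on $\cA$,
\begin{equation}
\label{eq:key}
\min_{k<j\le k+n}a_j\le\KL(\nu\|\pi_f)+\frac{2W_2^2(\mu_k,\nu)}{nh}
+\zeta+3L^2h .
\end{equation}
\end{lemma}

\begin{proof}
We may assume $\KL(\nu\|\pi_f)<\infty$, so that $\Ent(\nu)$ is finite. Put
$v_j=W_2^2(X_j,\nu)$ and $w_j=W_2^2(X_j-hG_j,\nu)$. Since $|G_j|\le L$,
\begin{equation}
\label{eq:vw}
v_j\le2w_j+2L^2h^2,\qquad w_j\le2v_j+2L^2h^2 .
\end{equation}
Fix $j\ge1$. We bound the three parts of a step separately.

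\emph{Noise.} Lemma~\ref{lem:heat} gives
\[
W_2^2(Y_j,\nu)\le w_{j-1}-2h\{\Ent(Y_j)-\Ent(\nu)\}.
\]

\emph{Projection.} For $z\in\cA$, convexity gives
$\langle y-\Pi y,z-\Pi y\rangle\le0$, and hence
$|\Pi y-z|^2\le|y-z|^2-D(y)^2$. Apply this to an optimal coupling of $Y_j$
and $\nu$. Because $\nu$ is supported on $\cA$,
\[
v_j\le W_2^2(Y_j,\nu)-\bE D(Y_j)^2 .
\]

\emph{Drift.} Couple $X_j$ optimally with $X'\sim\nu$, and draw $G_j$
conditionally independently of $X'$ given $X_j$. Expanding
$\bE|X_j-hG_j-X'|^2$ and using Assumption~\ref{ass:potential} gives
\[
w_j\le(1+\lambda h)v_j-2h\Bigl\{\bE f(X_j)-\int f\dd\nu\Bigr\}+L^2h^2 .
\]

By definition,
\begin{align*}
a_j&=\Ent(Y_j)+\bE f(X_j)+\frac{\bE D(Y_j)^2}{2h}+\log Z_h,\\
\KL(\nu\|\pi_f)&=\Ent(\nu)+\int f\dd\nu+\log Z .
\end{align*}
Adding the three inequalities therefore yields
\[
2h\{a_j-\KL(\nu\|\pi_f)-\zeta\}\le w_{j-1}-w_j+\lambda hv_j+L^2h^2 .
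\]
Put $\kappa=1-2\lambda h$. By \eqref{eq:vw} and $\lambda h\le1/4$,
\[
2h\{a_j-\KL(\nu\|\pi_f)-\zeta-L^2h\}\le w_{j-1}-\kappa w_j .
\]
Multiply by $\kappa^{j-k-1}$ and sum over $k<j\le k+n$. The right side
telescopes to at most $w_k$. Each weight is at least
$1-2\lambda nh\ge1/2$, so the smallest term in braces is at most $w_k/(nh)$.
The second inequality in \eqref{eq:vw} finishes the proof.
\end{proof}

The next lemma passes from the best iterate to the last one.

\begin{lemma}
\label{lem:last}
For $1\le j\le N$,
\[
\Hel^2(\mu_j,\pi_f)\le a_j+\zeta,\qquad
\Hel(\mu_N,\pi_f)\le\Hel(\mu_j,\pi_f)+2\Hel(\mu_\infty,\pi_f).
\]
\end{lemma}

\begin{proof}
We have $\Hel^2(\overline\pi_h,\pi_f)=1-\sqrt{Z/Z_h}\le\zeta/2$. Projection
maps $Y_j$ to $X_j$ and fixes $\pi_f$, so
\[
\Hel(\mu_j,\pi_f)\le\Hel(Y_j,\pi_f)\le\sqrt{a_j/2}+\sqrt{\zeta/2}.
\]
This proves the first claim. Since $\mu_\infty$ is stationary,
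$\Hel(\mu_N,\mu_\infty)\le\Hel(\mu_j,\mu_\infty)$. Two applications of the
triangle inequality give the second claim.
\end{proof}

\section{Proof of the Boundary-Bias Theorem}
\label{app:bias}

\begin{lemma}
\label{lem:surface}
Let $f$ be convex and $L$-Lipschitz.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $(S_f+L)\sqrt h\le1$, then $\zeta\lesssim S_f\sqrt h$.
\item If $X\sim\pi_f$ and $\xi$ is an independent standard Gaussian, then
\[
\bP(X+\sqrt{2h}\,\xi\notin\cA)\ge c\min\{1,S_f\sqrt h\}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $\overline f(y)=\min_{x\in\cA}\{f(x)+L|y-x|\}$ is a convex
Lipschitz extension of $f$ with $\overline f(y)\le f(\Pi y)+LD(y)$. Since $D$
is convex, Lemma~\ref{lem:prekopa} shows that
\[
F(t)=\frac1Z\int_{\{D\le t\}}e^{-\overline f},\qquad t\ge0,
\]
is log-concave. We have $F(0)=1$, and Minkowski's formula for surface measure
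gives $F'(0+)=S_f$. Thus $F(t)\le e^{S_ft}$, and
\[
m(t):=\frac1Z\int_{\{0<D\le t\}}e^{-f(\Pi y)}\dd y
\le e^{Lt}\{F(t)-1\}\le S_f\,t\,e^{(S_f+L)t}.
\]
Write $e^{-D^2/(2h)}=\int_D^\infty(t/h)e^{-t^2/(2h)}\dd t$ and apply Fubini's
theorem. This gives
\[
\zeta\le\frac{Z_h}Z-1=\int_0^\infty m(t)\,\frac th\,e^{-t^2/(2h)}\dd t
\le S_f\sqrt h\int_0^\infty x^2e^{x-x^2/2}\dd x .
\]

(b) Fix $v\in\bR^d$. By Lemma~\ref{lem:prekopa}, the function
$t\mapsto\bP(X+tv\in\cA)$ is log-concave, and it equals one at $t=0$. On each
chord of $\cA$ parallel to $v$, the points that leave form the final segment
of length $t|v|$, or the whole chord if it is shorter. By Fubini's theorem and
dominated convergence, the right derivative at zero is $-\psi(v)$, where
\[
\psi(v)=\frac1Z\int_{\partial\cA}\langle v,\mathbf n\rangle_+e^{-f}\dd\sigma .
\]
Consequently, $\bP(X+v\notin\cA)\ge1-e^{-\psi(v)}$.

For $v=\sqrt{2h}\,\xi$ and any unit vector $\mathbf n$, we have
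$\bE\langle v,\mathbf n\rangle_+\ge\sqrt h/2$ and
$\bE\langle v,\mathbf n\rangle_+^2=h$. Hence $\bE\psi(v)\ge S_f\sqrt h/2$, and
Minkowski's inequality gives $\bE\psi(v)^2\le S_f^2h$. By the Paley--Zygmund
inequality, $\psi(v)\ge S_f\sqrt h/4$ with probability at least $1/16$. The
claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
\emph{Upper bounds.} These are immediate from $\Hel\le1$ if
$(S_f+L)\sqrt h>1$. Otherwise, apply Lemma~\ref{lem:key} with $k=0$, $n=N$,
and $\nu=\pi_f$. Together with Lemmas~\ref{lem:last} and
\ref{lem:surface}(a), it gives
\[
\min_{1\le j\le N}\Hel^2(\mu_j,\pi_f)
\lesssim\frac{W_2^2(\mu_0,\pi_f)}{Nh}+S_f\sqrt h+L^2h .
\]
Taking $\mu_0=\mu_\infty$ and letting $N\to\infty$ shows that
$\Hel^2(\mu_\infty,\pi_f)\lesssim S_f\sqrt h+L^2h$. With $\Hel\le1$, this is
the upper bound in \eqref{eq:bias}. The second part of Lemma~\ref{lem:last}
now gives \eqref{eq:finite}.

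\emph{Lower bound.} Put $H=\Hel(\mu_\infty,\pi_f)$. Let $P_1$ and $P_2$ be the
laws of $Y_1$ when $X_0$ has law $\mu_\infty$ and $\pi_f$, respectively. Let
$P_3$ be the law of $X+\sqrt{2h}\,\xi$ with $X\sim\pi_f$.

Data processing gives $\Hel(P_1,P_2)\le H$. Two Gaussians with covariance
$2hI$ and means at most $hL$ apart have squared Hellinger distance at most
$L^2h/16$. Conditioning on $(X_0,G_0)$ therefore gives
$\Hel(P_2,P_3)\le L\sqrt h/4$.

A point outside $\cA$ projects onto $\partial\cA$, which is $\pi_f$-null. By
stationarity and \eqref{eq:hellinger},
$P_1(\cA^c)\le\mu_\infty(\partial\cA)\le2H^2$. Applying \eqref{eq:hellinger}
to $P_1$ and $P_3$ yields
\[
\sqrt{P_3(\cA^c)}\le2\sqrt2\,H+L\sqrt{h/8}.
\]
Square this inequality and use Lemma~\ref{lem:surface}(b).
\end{proof}

\section{Proof of Convergence under a Log-Sobolev Inequality}
\label{app:lsi}

We apply Lemma~\ref{lem:key} repeatedly, each time with a comparison law built
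from the current iterate. That law must be supported on $\cA$ and have finite
entropy. The next lemma constructs one by spreading the exterior mass over a
thin interior layer.

\begin{lemma}
\label{lem:spread}
Let $0<u\le1/\{2(d+LR)\}$, and suppose that $\omega:=\sqrt h/(ru)\le1$. Then
$\zeta\le C\omega$. For every $k\ge1$, there is a law $\nu_0$ on $\cA$ with
\[
\KL(\nu_0\|\pi_f)\le a_k+C\omega,\qquad
W_2^2(\mu_k,\nu_0)\le CR^2u^2(a_k+\omega).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: estimates along rays.}
Write $y\ne0$ as $sz$, with $s>0$ and $z\in\partial\cA$. Then
$\mathrm dy=s^{d-1}\dd s\,\mathfrak m(\mathrm dz)$ for a finite measure
$\mathfrak m$ on $\partial\cA$. A supporting hyperplane at $z$ is at distance
at least $r$ from the origin, and $\Pi$ is $1$-Lipschitz. Hence, for $s\ge1$,
\begin{equation}
\label{eq:ray}
D(sz)\ge r(s-1),\qquad|\Pi(sz)-z|\le R(s-1).
\end{equation}
Since $(d+LR)\sqrt h/r\le1/2$, it follows that
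\begin{align}
\int_1^\infty s^{d-1}e^{-f(\Pi(sz))-D(sz)^2/(4h)}\dd s
&\le e^{-f(z)}\int_0^\infty e^{(d+LR)x-r^2x^2/(4h)}\dd x\notag\\
&\le Cu\omega\,e^{-f(z)}.
\label{eq:outer}
\end{align}
For $1-u\le s\le1$, the bound on $u$ gives
\begin{equation}
\label{eq:inner}
s^{d-1}e^{-f(sz)}\ge(1-du)e^{-LRu}e^{-f(z)}\ge c\,e^{-f(z)}.
\end{equation}
Integrating \eqref{eq:inner} shows that $cu\int e^{-f}\dd\mathfrak m\le Z$.
Therefore \eqref{eq:outer} implies
\begin{equation}
\label{eq:tail}
\int_{\cA^c}e^{-f(\Pi y)-D(y)^2/(4h)}\dd y\le C\omega Z .
\end{equation}
In particular, $\zeta\le C\omega$.

\emph{Step 2: the comparison law.}
Define a Markov kernel that fixes every point of $\cA$ and sends $sz$, for
$s>1$, to $(1-U)z$, with $U$ uniform on $[0,u]$. Let $\nu_0$ and $\pi'$ be the
images of the law of $Y_k$ and of $\overline\pi_h$ under this kernel. By
\eqref{eq:outer} and \eqref{eq:inner}, the exterior part of $\overline\pi_h$
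contributes a Lebesgue density of at most
\[
\frac{Cu\omega\,e^{-f(z)}}{u\,s^{d-1}Z_h}\le C\omega\,\frac{e^{-f(sz)}}{Z}
\]
at $sz$ for $s\in[1-u,1]$, and nothing elsewhere. Thus
$\pi'\le(1+C\omega)\pi_f$. Data processing gives
\[
\KL(\nu_0\|\pi_f)\le\KL(\nu_0\|\pi')+\log(1+C\omega)\le a_k+C\omega .
\]

\emph{Step 3: the transport cost.}
Put $\phi=\mathbf 1_{\cA^c}\{1+D^2/(4h)\}$. By \eqref{eq:tail},
$\int e^\phi\dd\overline\pi_h\le1+C\omega$. The variational formula for
relative entropy gives $\bE\phi(Y_k)\le a_k+C\omega$. For $y=sz\notin\cA$,
\eqref{eq:ray} and $\sqrt h\le ru$ imply
\[
|\Pi y-(1-U)z|\le\frac{RD(y)}r+Ru\le Ru\Bigl\{1+\frac{D(y)}{\sqrt h}\Bigr\}.
\]
On $\cA$, the projection and the kernel coincide. This coupling of $\mu_k$ and
$\nu_0$ therefore has squared cost at most $CR^2u^2\,\bE\phi(Y_k)$.
\end{proof}

The following lemma is the argument of \citet{otto2000}, stopped before
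equilibrium.

\begin{lemma}
\label{lem:descent}
Suppose $\mathrm{LSI}(\alpha)$ holds, $b=\KL(\nu_0\|\pi_f)<\infty$, and
$0<\theta<1$. There is a law $\nu$ on $\cA$ with
\[
\KL(\nu\|\pi_f)=(1-\theta)^2b,\qquad W_2^2(\nu_0,\nu)\le2\theta^2b/\alpha .
\]
\end{lemma}

\begin{proof}
If $b=0$, take $\nu=\nu_0$. Otherwise, use the curve of Lemma~\ref{lem:flow}.
The log-Sobolev inequality gives $b(t)\le e^{-2\alpha t}b$, so there is a first
time $t_*$ with $b(t_*)=(1-\theta)^2b$. For almost every $t<t_*$,
\[
\sqrt{I(\nu_t\|\pi_f)}\le\frac{I(\nu_t\|\pi_f)}{\sqrt{2\alpha b(t)}}
=-\sqrt{\frac2\alpha}\;\frac{\mathrm d}{\mathrm dt}\sqrt{b(t)} .
\]
Integrate over $[0,t_*]$ and take $\nu=\nu_{t_*}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lsi}]
Set $u=c_1/A$, where the absolute constant $c_1\le1/4$ is chosen below, and
put $\omega=\sqrt h/(ru)$. If $\omega>1$, then \eqref{eq:lsi-bound} follows
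from $\Hel\le1$. Assume $\omega\le1$. Since $r\le R$, the definition of $A$
gives
\[
L^2h\le\omega^2\le\omega,\qquad
h\le\frac{c_1^2\alpha}{\Lambda^2}\le\frac1{16\Lambda}.
\]
We can therefore choose an integer $n$ with
$t:=nh\in[1/(8\Lambda),1/(4\Lambda)]$. Put $\theta=\alpha t/16$, so that
$\theta\asymp\alpha/\Lambda$ and $\theta\le1/64$.

\emph{One block.} Fix $k\ge1$. Take $\nu_0$ from Lemma~\ref{lem:spread}, with
entropy $b\le a_k+C\omega$, and then take $\nu$ from Lemma~\ref{lem:descent}.
By the triangle inequality,
\[
W_2^2(\mu_k,\nu)\le CR^2u^2(a_k+\omega)+4\theta^2b/\alpha .
\]
Lemma~\ref{lem:key} gives
\[
\min_{k<j\le k+n}a_j
\le\Bigl\{(1-\theta)^2+\frac{8\theta^2}{\alpha t}\Bigr\}b
+\frac{CR^2u^2}t(a_k+\omega)+C\omega,
\]
where $C$ does not depend on $c_1$. The factor in braces equals
$(1-\theta)^2+\theta/2\le1-\theta$. Also,
$R^2u^2\le c_1^2\alpha/\Lambda^2\le64c_1^2\alpha t^2$. Choose $c_1$ small
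enough that $CR^2u^2/t\le\theta/2$. Then
\begin{equation}
\label{eq:contraction}
\min_{k<j\le k+n}a_j\le(1-\theta/2)a_k+C\omega .
\end{equation}

\emph{Iteration.} Lemma~\ref{lem:key} with $k=0$ and $\nu=\pi_f$ gives an index
$k_1\le n$ with $a_{k_1}\le64\Lambda R^2+C\omega$. Let $k_{i+1}$ attain the
minimum in \eqref{eq:contraction} for $k=k_i$. The condition $Nh\ge1/\alpha$
ensures that $m=\lfloor N/n\rfloor\ge1$. We have $k_m\le N$ and
$\theta(m-1)/2\ge\alpha Nh/32-\theta$. Hence
\[
a_{k_m}+\zeta\lesssim\Lambda R^2e^{-\alpha Nh/32}+\omega/\theta .
\]
By Lemma~\ref{lem:last}, the same bound holds for
$\Hel^2(\mu_{k_m},\pi_f)$. Starting from $\mu_\infty$ and letting
$N\to\infty$ gives $\Hel^2(\mu_\infty,\pi_f)\lesssim\omega/\theta$. The second
part of Lemma~\ref{lem:last} now proves \eqref{eq:lsi-bound}. Substituting
\eqref{eq:calibration} proves the final assertion.
\end{proof}

\section{Proof of the Projection-Complexity Theorem}
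\label{app:complexity}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
(a) By Lemma~\ref{lem:known-lsi}, we may take $\alpha=c_0/R^2$. Then
$\Lambda=\alpha$ and $A\asymp d+LR$. Apply Theorem~\ref{thm:lsi} and
\eqref{eq:hellinger}.

(b) Put $\ell=R/2$, take $\cA=[-r,r]^{d-1}\times[-\ell,\ell]$, and start at
$(0,\ldots,0,\ell)$. This body lies between the two balls. The coordinates of
the chain are independent Gaussian walks, each clipped to its interval. Under
either hypothesis, $\TV(\mu_N,\pi_f)\le\sqrt2\,\varepsilon$.

\emph{Step 1: the long coordinate forces a long run.}
Let $W$ be a real Brownian motion with variance $2t$ at time $t$. Drive two
clipped walks $U^+$ and $U^-$ on $[-\ell,\ell]$ by its increments, starting
them at $\ell$ and $-\ell$. Then $U_k^+\ge U_k^-$ for all $k$. On the event
$E=\{\sup_{t\le Nh}|W_t|<\ell/2\}$,
\[
U_k^+=\ell+W_{kh}-\max_{j\le k}W_{jh}>0,\qquad k\le N,
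\]
and likewise $U_k^-<0$. By symmetry,
\[
\bP(U_N^+>0)-\bP(U_N^+<0)=\bP(U_N^+>0)-\bP(U_N^->0)\ge\bP(E).
\]
Stopping the martingale $e^{\pi^2t/\ell^2}\cos(\pi W_t/\ell)$ when $|W|$
reaches $\ell/2$ gives $\bP(E)\ge e^{-\pi^2Nh/\ell^2}$. Under the uniform law
the two signs are equally likely, so
$e^{-\pi^2Nh/\ell^2}\le2\sqrt2\,\varepsilon$. Since $\varepsilon\le1/10$ and
$\ell\ge4r$, we obtain
\begin{equation}
\label{eq:long}
Nh\ge cR^2\log(1/\varepsilon),\qquad Nh\ge\ell^2/\pi^2\ge r^2 .
\end{equation}

\emph{Step 2: the short coordinates force a small step.}
Let $U_k$ be one short coordinate. Let $D_k$ be the amount clipped at step
$k$, and put $p_k=\bP(D_k>0)$. For a centered real Gaussian $\xi$, the law of
$|x+\xi|$ is stochastically increasing in $|x|$. Thus $|U_k|$ is a
stochastically monotone chain started at its least state, and $p_k$ is
nondecreasing in $k$.

The overshoot of a centered Gaussian above a nonnegative level, conditioned on
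being positive, is stochastically dominated by the absolute value of that
Gaussian. Hence
\[
\bE(2rD_k+D_k^2)\le(3r\sqrt h+2h)p_k .
\]
Sum the identity $\bE U_k^2=\bE U_{k-1}^2+2h-\bE(2rD_k+D_k^2)$ over
$k\le N$. By \eqref{eq:long},
\[
N(3r\sqrt h+2h)p_N\ge2Nh-r^2\ge Nh .
\]
Therefore $p_N\ge\frac15\min\{1,\sqrt h/r\}$.

\emph{Step 3: conclusion.}
By independence, $\mu_N(\partial\cA)\ge1-e^{-(d-1)p_N}$. On the other hand,
$\mu_N(\partial\cA)\le\delta$, where $\delta=2\varepsilon^2$ under the
Hellinger hypothesis and $\delta=\varepsilon$ under the total-variation
hypothesis. In both cases $\delta\le1/10$, so $(d-1)p_N\le1.1\,\delta<1/5$.
Step 2 then gives $\sqrt h\le6\delta r/(d-1)$. Combining this with
\eqref{eq:long} proves both claims.
\end{proof}

\section{Proofs for the Frozen-Drift Actor and Its Return}
\label{app:actor}

\begin{proof}[Proof of Theorem~\ref{thm:frozen}]
Within a macrostep starting at index $k$, put
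$s_j^2=\bE|\widetilde X_{k+j}-\widetilde X_k|^2$. Projection does not increase
the distance to $\widetilde X_k$, so $s_{j+1}^2\le(s_j+hL)^2+2dh$. Induction
gives $s_j\le jhL+\sqrt{2djh}$.

Compare the joint laws of the starting point and the points before projection
in \eqref{eq:frozen} and \eqref{eq:chain}. Given the past, both chains take a
Gaussian step with covariance $2hI$. If $(q-1)h\le\eta$, the chain rule for
relative entropy and data processing give
\[
\KL(\widetilde X_N\|\mu_N)
\le\frac h4\sum_{k<N}
\bE\bigl|\nabla f(\widetilde X_k)-\nabla f(\widetilde X_{[k]})\bigr|^2
\le\beta^2Nh\,(d\eta+L^2\eta^2).
\]
With the convention $1/0=\infty$, choose
\[
\eta=c\min\Bigl\{T,\frac{\varepsilon^2}{\beta^2Td},
\frac\varepsilon{\beta L\sqrt T}\Bigr\},\qquad
q=\Bigl\lceil\frac\eta h\Bigr\rceil,\qquad
M=\Bigl\lceil\frac T{qh}\Bigr\rceil .
\]
Since $h\le1/\alpha\le T$, we have $T\le Nh\le T+\eta+h\le3T$. For small $c$,
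the entropy bound gives $\Hel(\widetilde X_N,\mu_N)\le\varepsilon/2$.
Theorem~\ref{thm:lsi} gives $\Hel(\mu_N,\pi_f)\le\varepsilon/2$. Finally,
$M\le1+T/\eta$ and $N\le3T/h$, which proves \eqref{eq:counts}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:return}]
We use the policy-iteration recursion of \citet{munos2003}, in the form given
by \citet{huang2026}. Write $\pi=\widehat\pi_k$ and
$\pi'=\widehat\pi_{k+1}$. Let $P^\pi$ and $\mathcal T^\pi$ denote the state
transition and Bellman operators of a policy, and put
\[
e_k(s)=\sup_aQ^\pi(s,a)-\int Q^\pi(s,a)\,\pi'(\mathrm da\mid s)\ge0 .
\]
This function is universally measurable. Both
$V^\pi-\mathcal T^{\pi'}V^\pi$ and
$\mathcal T^{\pi^\star}V^\pi-\mathcal T^{\pi'}V^\pi$ are at most $e_k$. The
first bound gives $V^\pi-V^{\pi'}\le(I-\gamma P^{\pi'})^{-1}e_k$. The second
gives
\begin{align*}
V^{\pi^\star}-V^{\pi'}
&\le\gamma P^{\pi^\star}(V^{\pi^\star}-V^\pi)+e_k
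+\gamma P^{\pi'}(V^\pi-V^{\pi'})\\
&\le\gamma P^{\pi^\star}(V^{\pi^\star}-V^\pi)
+(I-\gamma P^{\pi'})^{-1}e_k .
\end{align*}
By Theorem~\ref{thm:frozen} and \eqref{eq:hellinger}, $e_k(s)$ exceeds the
nonnegative integrand defining $\Delta_k$ by at most
$2\sqrt2B_Q\varepsilon$. Iterate the recursion, expand each resolvent as a
geometric series, and integrate against the initial-state law. Every state law
that appears has density at most $\overline p$ with respect to $\varrho$.
Summing the series proves the bound.
\end{proof}

\section{Auxiliary Results}
\label{app:aux}

\begin{lemma}[Heat flow: \citealp{ambrosio2008}, Chapter 11;
\citealp{durmus2019}, Lemma 5]
\label{lem:heat}
Let $\mu$ and $\nu$ be laws on $\bR^d$ with finite second moments, with
$\Ent(\nu)<\infty$. If $\mu'=\mu*\mathcal N(0,2hI)$, then
\[
2h\{\Ent(\mu')-\Ent(\nu)\}\le W_2^2(\mu,\nu)-W_2^2(\mu',\nu).
\]
\end{lemma}

\begin{lemma}[Gradient flow of relative entropy: \citealp{ambrosio2008},
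Section 11.2]
\label{lem:flow}
Suppose $f$ is Lipschitz and $f+\lambda|\cdot|^2/2$ is convex on $\cA$. If
$\KL(\nu_0\|\pi_f)<\infty$, there are laws $(\nu_t)_{t\ge0}$ on $\cA$ such
that $b(t)=\KL(\nu_t\|\pi_f)$ is locally absolutely continuous on $[0,\infty)$
and
\[
b'(t)=-I(\nu_t\|\pi_f)\ \text{ almost everywhere},\qquad
W_2(\nu_0,\nu_t)\le\int_0^t\sqrt{I(\nu_s\|\pi_f)}\dd s .
\]
\end{lemma}

\begin{lemma}[\citealp{prekopa1973}]
\label{lem:prekopa}
If $F(x,t)$ is jointly log-concave, then $t\mapsto\int F(x,t)\dd x$ is
log-concave.
\end{lemma}

\begin{lemma}[\citealp{bobkov1999}; \citealp{holley1987}]
\label{lem:known-lsi}
There is an absolute constant $c_0\in(0,1]$ such that $\pi_f$ satisfies
$\mathrm{LSI}(c_0/R^2)$ whenever $f$ is convex. For every bounded $f$, it
satisfies $\mathrm{LSI}(c_0R^{-2}e^{-(\sup f-\inf f)})$.
\end{lemma}

\end{document}
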